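# A Randomized Learning Rate Strategy for mS2GD That Beats Every Predetermined Nonnegative Schedule in the Convex Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Step size rules for mini-batch semi-stochastic gradient descent (mS2GD) are usually designed to match the best constant step size. We ask how much more a learning rate strategy can achieve. The objective is an average of $n$ convex $L$-smooth functions plus a closed convex regularizer. We measure the worst-case expected error of the last iterate after an expected number $W$ of component gradient evaluations. For nonnegative learning rates fixed in advance, the best possible decay exponent is $\log_2(1+\sqrt2)\approx1.2716$, even with the best problem-independent choice of mini-batch sizes and snapshot times. We then break this barrier without changing the mS2GD update. A strategy that knows $L$ and tosses coins between two staggered sequences of long steps has error $O((n\ln 2n)^{0.3}W^{-1.3})$, relative to $L$ times the squared initial distance. If the objective is $\mu$-strongly convex with $\mu$ known, its complexity is $\tilde O((n+n^{3/13}\kappa^{10/13})\log(1/\varepsilon))$, where $\kappa=L/\mu$.

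Keywords: Convergence rate; lower bound; mS2GD algorithm; randomized step size

## INTRODUCTION

Regularized learning problems, such as logistic regression with an elastic net penalty, have the form

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

The mS2GD algorithm (Konečný et al. 2016), a mini-batch relative of Prox-SVRG (Xiao & Zhang 2014), stores a snapshot $\tilde w$ and iterates

$$w_{t+1}=\operatorname{prox}_{\eta_tR}(w_t-\eta_tG_t),\qquad G_t=\nabla F(\tilde w)+\frac1{b_t}\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(\tilde w)\big).\tag{2}$$

Here $I_t$ is a uniformly random set of $b_t$ indices and $\eta_t\ge0$ is the learning rate. Each epoch begins by setting $\tilde w=w_t$.

Many rules for $\eta_t$ have been proposed. Tan et al. (2016) introduced Barzilai-Borwein (BB) step sizes for SVRG, and Li, Wang and Giannakis (2020) refined their analysis. Yang et al. (2018) used a random BB step size in mS2GD. Shi, Shuib and Alwadood (2026) proposed mS2GD-PDSBB, motivated by the weaknesses of step sizes chosen beforehand. None of these bounds improves on the order attained by a tuned constant step size. They leave open whether fixing the learning rates in advance costs anything in complexity.

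More is known with exact gradients. Occasional long steps give gradient descent the error $O(T^{-\theta_0})$ after $T$ steps, where $\theta_0=\log_2(1+\sqrt2)$ (Altschuler & Parrilo 2025). Bok and Altschuler (2025) extended this silver rate to proximal gradient descent. Following Ma and Chen (2026), Ye and Liu (2026) and Jeong and Hong (2026) proved it optimal for predetermined steps.

For smooth unconstrained problems, three recent preprints exceed the silver exponent through randomization or gradient feedback (arXiv:2612.38130; arXiv:2612.42935; arXiv:2612.49304). The last reports exponent $1.306$ for the current iterate and $1.3608$ for a selected iterate. On problem (1), every step of these methods costs $n$ component gradients. Table 1 compares the guarantees for (1).

TABLE 1. Work per constant-factor error reduction on strongly convex problems

| Algorithm | Authors | Momentum | Work |
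|---|---|---|---|
| mS2GD, constant step | Konečný et al. (2016) | No | $n+\kappa$ |
| BB-SVRG ($R=0$) | Li, Wang & Giannakis (2020) | No | $n+\kappa^2$ |
| mS2GD-PDSBB (as stated) | Shi, Shuib & Alwadood (2026) | No | $n+\kappa$ |
| Silver proximal gradient | Bok & Altschuler (2025) | No | $n\kappa^{0.787}$ |
| Katyusha | Allen-Zhu (2017) | Yes | $n+\sqrt{n\kappa}$ |
| mS2GD-SL | This paper | No | $\tilde O(n+n^{3/13}\kappa^{10/13})$ |

We prove that, in the convex worst case, fixing the learning rates in advance costs a polynomial factor. The second section presents the algorithm, its complexity and the lower bound. The third section compares the bounds, and the last concludes.

## MATERIALS AND METHODS

### MS2GD-SL ALGORITHM

The first step of an epoch has $G_t=\nabla F(w_t)$. We call it an *exact step* and charge it $n$ component gradients. Every other step is *sampled* and costs $2b_t$.

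A *strategy* specifies a finite list of steps (2), beginning with an exact one. It gives their learning rates, their batch sizes and which of them are exact. The list may be random and may depend on $n$ and the problem constants. It is otherwise independent of the problem and of the sampled indices. Its *work* is its expected cost.

A strategy is *predetermined* if the sequence $\eta_0,\dots,\eta_{T-1}$ is deterministic. Its batch sizes and epoch lengths may still be random.

**Assumption 1** Each $f_i$ is convex and $L$-smooth, $R$ is proper, closed and convex, and $P$ has a minimizer $w_*$.

Let $L_F\le L$ be a smoothness constant of $F$. Fix a batch size $b\le\min\{n,L/L_F\}$; the choice $b=1$ is always allowed. Put

$$\Lambda=3L/b,\qquad N=n\ln(2n),\qquad q(x)=\operatorname{dist}(0,\partial P(x)).$$

The letter $C$ denotes absolute constants. The first routine runs ordinary mS2GD epochs whose maximal lengths grow and then shrink.

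**Algorithm 1:** Base$(x,A)$

1. Set $M=\lceil50\Lambda A\rceil$, $\eta=A/(M+100)$ and $j=0$.
2. From $x$, take an exact step with learning rate $50\eta$.
3. While $j<M$:
   - Set $\tau_j=\eta(1+\min\{j,M-j\}/50)$.
   - Draw $t$ uniformly from $\{1,\dots,\lfloor\tau_j/\eta\rfloor\}$.
   - Run an epoch of $t$ steps with learning rate $\eta$, and set $j\leftarrow j+t$.
4. Take an exact step with learning rate $50\eta$ and return the result.

To insert long steps, let $v_j=\frac12(\frac35)^j$ for $0\le j\le20$, and let $t_*=0.65v_{20}$. Define two staggered *routes*

$$X:\ t_*,v_{20},v_{18},\dots,v_0,1,\qquad\qquad Y:\ t_*,v_{19},v_{17},\dots,v_1,1.$$

Consecutive nodes of a route form an *edge*. The nodes have weights

$$g(t_*)=t_*,\qquad g(v_j)=1.35v_j\ \ (j\ge1),\qquad g(v_0)=0.63,\qquad g(1)=1.$$

**Algorithm 2:** mS2GD with staggered long steps, SL$(x,A)$

1. If $A\le N/L$, return Base$(x,A)$.
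2. Set $x\leftarrow$ SL$(x,t_*A)$.
3. Choose route $X$ or $Y$ by a fresh fair coin.
4. For each edge $(t,t')$ of that route, in order:
   - Split $(t'-t)A=h+B$ in the ratio $h:B=g(t):g(t')$.
   - Update $x$ by an exact step with learning rate $h$.
   - Set $x\leftarrow$ SL$(x,B)$.
5. Return $x$.

Three remarks explain the construction.

a) Every update has the form (2), with no momentum or averaging. The learning rates sum to $A$.

b) A long step is most harmful when the slope of the objective drops just after the step begins. The analysis shows that one objective cannot exploit this on both routes.

c) We call a randomized map $x\mapsto w$ a *block of length $A$* if, for all $x\in\mathbb R^d$ and $z\in\operatorname{dom}P$,

$$E\big[\|w-z\|^2+2A(P(w)-P(z))+A^2q(w)^2\big]\le\|x-z\|^2.\tag{3}$$

This is a stochastic, composite form of the inequalities used to concatenate schedules by Zhang and Jiang (2024) and Grimmer, Shu and Wang (2024).

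**Lemma 1** Fix $\pi$ and let $\phi_F(x)=F(x)-F(\pi)-\langle\nabla F(\pi),x-\pi\rangle$. Conditionally on the past,

$$E\|G_t-\nabla F(\pi)\|^2\le2\Lambda\big(\phi_F(w_t)+\phi_F(\tilde w)\big).$$

**Proof** This is the standard estimate of Xiao and Zhang (2014), centered at $\pi$. The mean has squared norm at most $2L_F\phi_F(w_t)$. Smoothness and convexity give $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(\pi)\|^2\le2L\phi_F(x)$. Hence the variance is at most $(4L/b)(\phi_F(w_t)+\phi_F(\tilde w))$. Add the two bounds and use $L_F\le L/b$. ∎

**Lemma 2** Let $x^+$ result from an exact step at $x$ with learning rate $h>0$.

(i) If $h\le1/L_F$, the step is a block of length $h$.

(ii) If $q(x)<\infty$, then for every $h$ and every $z\in\operatorname{dom}P$,
$$\|x^+-z\|^2\le\|x-z\|^2-2h(P(x)-P(z))+h^2q(x)^2.$$

**Proof** Write $G=(x-x^+)/h=\nabla F(x)+\zeta$, where $\zeta\in\partial R(x^+)$.

(i) Put $\xi=\nabla F(x^+)+\zeta\in\partial P(x^+)$. Smooth convexity gives
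$$F(x)\ge F(x^+)+\langle\nabla F(x^+),x-x^+\rangle+\tfrac h2\|\xi-G\|^2.$$
Adding the subgradient inequalities for $F$ at $x$ and $R$ at $x^+$ yields
$$P(z)\ge P(x^+)+\langle G,z-x\rangle+\tfrac h2(\|\xi\|^2+\|G\|^2).$$
Expanding $\|x-hG-z\|^2$ now gives (3).

(ii) Let $\xi$ be the element of least norm in $\partial P(x)$. Convexity of $F$ at $x$, and of $R$ at both $x^+$ and $x$, gives $\langle G,x^+-z\rangle\ge P(x)-P(z)+\langle\xi,x^+-x\rangle$. Substitute this into
$$\|x^+-z\|^2=\|x-z\|^2-2h\langle G,x^+-z\rangle-\|x^+-x\|^2$$
and complete the square. ∎

Sampling noise can make $q$ large, so inside Algorithm 1 we use a smoothed slope. For $x\in\operatorname{dom}P$, let

$$\Gamma_\lambda(x)=\max_v\Big\{\tfrac2\lambda\big(P(x)-P(x-\lambda v)\big)-\|v\|^2\Big\}.$$

By convexity, $\Gamma_\lambda(x)$ is nonincreasing in $\lambda$ and at most $q(x)^2$. For fixed $z\in\operatorname{dom}P$, define

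$$\Psi(x;A,\lambda)=\|x-z\|^2+2A(P(x)-P(z))+A^2\Gamma_\lambda(x).$$

**Lemma 3** Let $\eta\le1/(50\Lambda)$, $\tau\ge\eta$, $A\ge50\tau$ and $m=\lfloor\tau/\eta\rfloor$. Run an epoch from $x_0\in\operatorname{dom}P$ with learning rate $\eta$ and length $t$ uniform on $\{1,\dots,m\}$. Then

$$E\,\Psi(x_t;A+t\eta,1.96\tau)\le\Psi(x_0;A,2\tau).$$

**Proof** Let $\pi=\operatorname{prox}_{2\tau P}(x_0)$ and $r=(x_0-\pi)/(2\tau)\in\partial P(\pi)$. Take $\phi_F$ from Lemma 1 and put
$$\phi_R(x)=R(x)-R(\pi)-\langle r-\nabla F(\pi),x-\pi\rangle,\qquad\phi=\phi_F+\phi_R,\qquad\phi_0=\phi(x_0).$$
Both $\phi_F$ and $\phi_R$ are convex, nonnegative and zero at $\pi$. We have $\Gamma_\lambda(x)\le\|r\|^2+2\phi(x)/\lambda$, with equality for $(x,\lambda)=(x_0,2\tau)$. Therefore

$$\Psi(x;A',\lambda)\le\|x-z+A'r\|^2-2A'\phi(z)+2A'(1+A'/\lambda)\phi(x),\tag{4}$$

with equality at $(x_0;A,2\tau)$.

Let $y(s)=x_0-sr$ for $0\le s\le2\tau$. Along this segment, each of $\phi_F$ and $\phi_R$ is at most $1-s/(2\tau)$ times its value at $x_0$. Put $d_k=x_k-y(k\eta)$ and $a_k=\nabla\phi_F(x_k)$. Then
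$$d_{k+1}+\eta s_{k+1}=d_k-\eta(G_k-\nabla F(\pi))\quad\text{for some }s_{k+1}\in\partial\phi_R(x_{k+1}).$$
For any fixed vector $c$, Lemma 1 gives

$$E\|c+d_{k+1}\|^2\le E\Big[\|c+d_k\|^2-2\eta\langle a_k,c+d_k\rangle-2\eta\langle s_{k+1},c+d_{k+1}\rangle+\tfrac\eta{25}(\phi_F(x_k)+\phi_0)\Big].\tag{5}$$

First take $c=0$ and sum over $k<m$. Use $d_0=0$ and $\|d_m\|^2\ge2\eta\langle a_m,d_m\rangle-\frac\eta{25}\phi_F(x_m)$. With $\bar\phi=\frac1m\sum_{k=1}^mE\phi(x_k)$, we obtain
$$\frac1m\sum_{k=1}^mE\langle a_k+s_k,d_k\rangle\le\frac{\bar\phi+2\phi_0}{50}.$$
Each inner product is at least $\phi(x_k)-(1-k\eta/(2\tau))\phi_0$. Since $(m+1)\eta\ge\tau$, the left side is at least $\bar\phi-\frac34\phi_0$. Thus

$$\bar\phi\le0.81\phi_0.\tag{6}$$

Next put $A_k=A+k\eta$, $c=x_0-z+Ar$ and $\beta=(A+\tau)/\tau$. Then $c+d_k=x_k-z+A_kr$, and
$$c+(1+\beta)d_k=(x_k-z)+\beta\big(x_k-y(k\eta+A_k/\beta)\big),\qquad k\eta+A_k/\beta\le2\tau.$$
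The inner product of this vector with $a_k$ is at least $(1+\beta)\phi_F(x_k)-\phi_F(z)-\beta\phi_F(x_0)$. Its inner product with $s_k$ is at least $-\phi_R(z)-\beta\phi_R(x_0)$.

Add (5) for this $c$ to $\beta$ times (5) for $c=0$. The quantity $E[\|c+d_k\|^2+\beta\|d_k\|^2]$ then increases by at most $2\eta\phi(z)+2.08\eta\beta\phi_0$ per step. Hence, for $k\le m$,

$$E\|c+d_k\|^2-2A_k\phi(z)\le\|c\|^2-2A\phi(z)+2.08(A+\tau)\phi_0.\tag{7}$$

Combine (4), (6) and (7), using $A_k\le A+\tau\le1.02A$. The expected change in $\Psi$ is at most $(1.78A-0.14A^2/\tau)\phi_0\le0$. ∎

**Lemma 4** Base$(\cdot,A)$ is a block of length $A$. If $A\le N/L$, its work is at most $CN$.

**Proof** After line 2, Lemma 2(i) gives $\Psi(\cdot;50\eta,2\tau_0)\le\|x-z\|^2$. In each epoch, $(50+j)\eta\ge50\tau_j$, $j+t\le M$ and $\tau_{j+t}\ge0.98\tau_j$. By Lemma 3, the point $y$ at the end of the loop satisfies
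$$E\Psi(y;A-h,2\eta)\le\|x-z\|^2,\qquad h=50\eta.$$

For the last step $y\mapsto w$, apply Lemma 2(i) with comparison points $w$ and $y$. This gives
$$h^2q(w)^2\le\|y-w\|^2,\qquad\|y-w\|^2+h^2q(w)^2\le2h(P(y)-P(w)).$$
Consequently $P(w)+hq(w)^2\le P(y)$ and $q(w)^2\le\Gamma_h(y)\le\Gamma_{2\eta}(y)$. Multiply these by $2(A-h)$ and $(A-h)^2$, respectively, and add Lemma 2(i) at $z$. This proves (3).

An epoch starting at $j$ has expected length at least $\tau_j/(2\eta)$, and $\tau_i\le1.02\tau_j$ throughout it. It therefore increases $\sum_{i<j}\eta/\tau_i$ by at least $1/2.04$ in expectation. The full sum is $O(\log(M+2))$, which bounds the expected number of epochs. The work is $O(n\log(M+2)+bM)$, and $M\le150N/b+1$. ∎

**Lemma 5** From $x$ with $q(x)<\infty$, take an exact step $h$ and then a block of length $B$, ending at $w$. Put $D=h+B$ and
$$S=hP(x)-\tfrac12h^2q(x)^2+BP(w)+\tfrac12B^2q(w)^2.$$
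Then, for every $z$,

$$E[\|w-z\|^2+2S]\le\|x-z\|^2+2DP(z).\tag{8}$$

Moreover, $E[D(P(x)+P(w))-2S]\ge0$.

**Proof** Adding Lemma 2(ii) and (3) gives (8). Taking $z=x$ gives $E\|w-x\|^2\le E[2DP(x)-2S]$.

The random point $w$ cannot be used as $z$. Take instead $z=\pi=\operatorname{prox}_{DP}(x)$. Since $DP(\pi)\le DP(w)-\langle x-\pi,w-\pi\rangle$, we get
$$E[2S-2DP(w)]\le E\big[\|x-w\|^2-2\|w-\pi\|^2\big]\le E\|x-w\|^2.$$
Combining the two inequalities proves the last claim. ∎

Now start both routes from one fixed point with finite $q$. Take $A=1$, and suppose all recursive calls are blocks.

For an edge $e=(t,t')$ of duration $D=t'-t$, let $f,f'$ be the expected objective values at its ends. Let $S_e$ be the expectation of $S$. Define its descent rate and its slack by

$$\delta_e=(f-f')/D,\qquad K_e=D(f+f')-2S_e\ge0.$$

The nodes of both routes divide $[t_*,1]$ into *cells*. A cell $I$ lies in one edge of each route. Let $u_I$ be the absolute difference of their descent rates.

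The next lemma shows that the routes can descend at different rates only by creating slack. It compares interpolated trajectories, a technique also used for discrete gradient flows by Nochetto, Savaré and Verdi (2000).

**Lemma 6** Fix a node $\bar t$, and let $\omega_e\in[0,1]$ be the fraction of edge $e$ lying before $\bar t$. Then

$$\sum_{I\subset[t_*,\bar t]}|I|^2u_I\le\sum_e(2\omega_e-\omega_e^2)K_e,\tag{9}$$

where the right side runs over both routes.

**Proof** Let $x,x'$ be the random endpoints of $e$, with means $\bar x,\bar x'$. Put $V=E\|x-\bar x\|^2$ and $V'=E\|x'-\bar x'\|^2$. By (8),
$$\ell_e(z)=\frac{2S_e+E\|x'-z\|^2-E\|x-z\|^2}{2D}$$
is an affine minorant of $P$, with gradient $p_e=(\bar x-\bar x')/D$. By Jensen's inequality, the gaps $\epsilon=f-\ell_e(\bar x)$ and $\epsilon'=f'-\ell_e(\bar x')$ are nonnegative. Direct calculation gives

$$D(\epsilon+\epsilon')=K_e-(V'-V).\tag{10}$$

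Let $X(t)$ and $f_X(t)$ linearly interpolate the mean iterates and expected values on route $X$. Let $\ell_X,p_X,\delta_X$ refer to its edge at time $t$. Then $\dot X=-p_X$, $\dot f_X=-\delta_X$ and $P(X)\le f_X$. Put $\epsilon_X=f_X-\ell_X(X)$, and use the same notation for $Y$.

The functions $\alpha=f_Y-\ell_X(Y)$ and $\beta=f_X-\ell_Y(X)$ are nonnegative and affine on each cell. They satisfy
$$\dot\alpha-\dot\beta=\delta_X-\delta_Y,\qquad\alpha+\beta=\epsilon_X+\epsilon_Y-\frac12\frac d{dt}\|X-Y\|^2.$$
The integral of a nonnegative affine function over $I$ is at least $|I|^2/2$ times its absolute slope. Since $X(t_*)=Y(t_*)$,
$$\sum_{I\subset[t_*,\bar t]}|I|^2u_I\le2\int_{t_*}^{\bar t}(\alpha+\beta)\,dt\le2\int_{t_*}^{\bar t}(\epsilon_X+\epsilon_Y)\,dt.$$

Edge $e$ contributes $D[(2\omega_e-\omega_e^2)\epsilon+\omega_e^2\epsilon']$ to the right side. By (10), this is at most $(2\omega_e-\omega_e^2)(K_e-V'+V)$. Along each route the coefficients $2\omega_e-\omega_e^2$ are nonincreasing, and the initial variance is zero. Summation by parts shows that the variance terms have a nonpositive total. ∎

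**Theorem 1** Under Assumption 1, SL$(\cdot,A)$ is a block of length $A$ for every $A>0$. In particular, its output $w$ from $w_0$ satisfies

$$E[P(w)-P(w_*)]\le\frac{\|w_0-w_*\|^2}{2A},\qquad E\,q(w)^2\le\frac{\|w_0-w_*\|^2}{A^2}.$$

**Proof** Every recursive call has length below $A/2$, so we use induction on the recursion depth. Lemma 4 is the base case. For the inductive step, rescale $P$ and the learning rates so that $A=1$.

Condition on the output $x$ of line 2. For either route, with output $w$, put
$$\sigma=\|x-z\|^2+2t_*(P(x)-P(z))+t_*^2q(x)^2-E\big[\|w-z\|^2+2(P(w)-P(z))+q(w)^2\big].$$
Since line 2 is a block, it suffices to prove $\sigma_X+\sigma_Y\ge0$.

Sum (8) along the route and use $2S_e=2t'f'-2tf+(t'^2-t^2)\delta_e-K_e$. This gives

$$\sigma\ge t_*^2q(x)^2-E\,q(w)^2+\sum_e\big[(t'^2-t^2)\delta_e-K_e\big].\tag{11}$$

Let $g,g'$ be the weights at the ends of $e$, and let $s,s'$ be the expected values of $q^2$ there. By definition, $K_e=(B^2-h^2)\delta_e+h^2s-B^2s'$. With $c_e=(g+g')^2/D^2$, this becomes
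$$c_eK_e=(g'^2-g^2)\delta_e+g^2s-g'^2s'.$$
Put $H(t)=g(t)^2-t^2\ge0$, which vanishes at $t_*$ and $1$. Summing the last identity and substituting in (11) yields
$$\sigma\ge\sum_e(c_e-1)K_e-\sum_{\text{interior nodes }t}H(t)\big(\delta_{\rm in}(t)-\delta_{\rm out}(t)\big).$$

Each interior node of one route lies inside an edge of the other. Thus $\delta_{\rm in}-\delta_{\rm out}$ is at most the sum of $u_I$ over the two adjacent cells. It follows that

$$\sigma_X+\sigma_Y\ge\sum_e(c_e-1)K_e-\sum_I\nu_I|I|^2u_I,\tag{12}$$

provided $\nu_I\ge(H(t)+H(t'))/(t'-t)^2$ on each cell $I=[t,t']$.

This ratio is below $6.72$ on the first cell and equals $6.99125$ on the other cells before $0.3$. It equals $5.523125$ on $[0.3,0.5]$ and $0.5876$ on $[0.5,1]$. We therefore take $\nu_I=7$ before $0.3$, followed by $5.53$ and $0.59$.

These weights are nonincreasing. A nonnegative combination of the inequalities (9) gives $\sum_I\nu_I|I|^2u_I\le\sum_e\bar\nu_eK_e$. Here $\bar\nu_e=\nu_I$ for an edge consisting of one cell. For an edge with consecutive cells $I,I'$,
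$$\bar\nu_e=\nu_I-(\nu_I-\nu_{I'})|I'|^2/D^2.$$
Table 2 shows that $\bar\nu_e\le c_e-1$ for every edge. Since $K_e\ge0$, the right side of (12) is nonnegative. ∎

TABLE 2. Coefficients and recursive block lengths for $A=1$

| Edge | $c_e-1$ is at least | $\bar\nu_e$ is at most | $B$ |
|---|---|---|---|
| $(t_*,v_{20})$ | 31 | 7 | below $v_{19}$ |
| $(t_*,v_{19})$ | 7.13 | 7 | below $v_{19}$ |
| $(v_{j+2},v_j)$, $1\le j\le18$ | 7.22 | 7 | $8v_j/17$ |
| $(0.18,0.5)$ | 6.44 | 6.43 | $112/485$ |
| $(0.3,1)$ | 3.02 | 3.01 | $140/281$ |
| $(0.5,1)$ | 9.62 | 0.59 | $50/163$ |

### COMPLEXITY ANALYSIS

For a strategy, define the worst-case error

$$\mathcal E=\sup\frac{E[P(w_T)-P(w_*)]}{L\|w_0-w_*\|^2}.$$

The supremum runs over all dimensions, all $w_0\ne w_*$ and all problems satisfying Assumption 1 with the given $n$ and $L$.

**Theorem 2** Under Assumption 1, the work of SL$(\cdot,A)$ is at most $C(N+N^{3/13}(LA)^{10/13})$. Consequently:

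(i) For $b=1$ and every $W\ge CN$, a suitable $A$ gives work at most $W$ and
$$\mathcal E\le CN^{0.3}W^{-1.3}.$$

(ii) Suppose $P$ is $\mu$-strongly convex and $w_0\in\operatorname{dom}P$. Repeating SL$(\cdot,2/\mu)$ reduces the expected objective gap by a factor $\varepsilon\le1/2$ with work
$$O\big((N+N^{3/13}\kappa^{10/13})\log(1/\varepsilon)\big).$$

**Proof** Let $p=10/13$. The $p$-th powers of the last three lengths in Table 2 are below $0.324$, $0.586$ and $0.403$. Also,
$$\sum_{j\ge1}(8v_j/17)^p=\frac{(12/85)^p}{1-(3/5)^p}<0.683,\qquad t_*^p<v_{19}^p<0.0004.$$
Each edge is used with probability $1/2$. The expected sum of the $p$-th powers of the recursive lengths is therefore at most
$$\big[\tfrac12(0.324+0.586+0.403+0.683)+0.0008\big]A^p<0.999A^p.$$

Suppose $A>N/L$. Every leaf of the recursion then has length at least a fixed fraction of $N/L$. By Lemma 4, a leaf of length $A'$ has work at most $C_1N(LA'/N)^p$, for an absolute constant $C_1\ge20000$.

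Every other call adds at most 12 exact steps. Since $12n\le0.001C_1N$, the same bound holds for all calls by induction. Lemma 4 covers $A\le N/L$.

Part (i) now follows from Theorem 1. For (ii), $\|x-w_*\|^2\le2(P(x)-P(w_*))/\mu$, so each call halves the expected gap. ∎

### LOWER BOUND FOR PREDETERMINED LEARNING RATES

The argument has two parts. Sampling noise first limits how many steps can be long. A noiseless instance then limits what those steps can achieve.

**Lemma 7** A predetermined strategy with work at most $W$ and $\mathcal E\le1$ satisfies

$$\sum_t\min\{L\eta_t,n\}\le CW\ln(2W).$$

**Proof** We have $T,n\le W$, so the claim is immediate for $n<14$. Assume $n\ge14$ and rescale to $L=2$. For $\alpha,\beta\in[0,1]$, take $R=0$, $w_0=(1,0,0)$ and $f_i(w)=\frac12w^TH_iw$, where
$$H_i=\begin{pmatrix}\alpha&\frac{s_i\alpha}{2n}&0\\ \frac{s_i\alpha}{2n}&\frac1n+\mathbf 1_{i=1}&\frac{s_i\beta}{2n}\\0&\frac{s_i\beta}{2n}&\beta\end{pmatrix}.$$
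Here $s_2=1$, $s_3=-1$ and all other $s_i$ are zero. Diagonal dominance gives $0\preceq H_i\preceq2I$. The mean is $H=\operatorname{diag}(\alpha,2/n,\beta)$.

Since $\mathcal E\le1$, we have $\beta Ew_{T,3}^2\le4$. By Markov's inequality, we can fix a realization of the batch sizes and snapshot times with cost at most $3W$ and

$$\int_0^1\!\!\int_0^1\beta\,Ew_{T,3}^2\,d\alpha\,d\beta\le12.\tag{13}$$

Write $w_{t+1}=(I-\eta_tH)w_t-\eta_t\Delta_t$ and $u_t=w_t-\tilde w$. The $\Delta_t$ are martingale differences. A batch mean has variance $(n-b_t)/(b_t(n-1))$ times the population variance. Hence a sampled step with $b_t\le n/14$ satisfies

$$E\Delta_{t,2}^2\ge\frac{n-b_t}{b_tn^2}Eu_{t,2}^2+\frac{E(\alpha u_{t,1}+\beta u_{t,3})^2}{2n^4},\qquad E\Delta_{t,3}^2\ge\frac{\beta^2Eu_{t,2}^2}{2n^4}.\tag{14}$$

There are $O(W/n)$ steps that are exact or have $b_t>n/14$. Split the remaining steps greedily into $O(W/n)$ windows of consecutive sampled steps, each with total batch size at most $n/14$.

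Consider a window containing at least three steps with $\eta_t\ge1$. Let $t_1<t_2$ be the first two and $t_3$ the last. Let $V_t$ be the expected conditional variance of $w_{t,2}$, given the history up to the window's snapshot. Then
$$Eu_{t,2}^2\ge V_t,\qquad V_{t+1}=(1-2\eta_t/n)^2V_t+\eta_t^2E\Delta_{t,2}^2.$$

The mean iterates follow gradient descent. Thus $Eu_{t_2,3}=0$, and $Q(\alpha)=Eu_{t_2,1}$ is a polynomial of degree at most $T$ with $|Q'(0)|\ge\eta_{t_1}\ge1$. By (14),
$$V_{t_2+1}\ge\alpha^2Q(\alpha)^2/(2n^4).$$
With $x=\eta_t/n$, each later step of the window multiplies $V_t$ by at least
$$1-4x+x^2n/b_t\ge1+x-7b_t/n\ge(1+x)(1-7b_t/n).$$
Therefore $V_{t_3}\ge\frac12\Pi V_{t_2+1}$, where $\Pi=\prod_{t_2<t<t_3}(1+\eta_t/n)$.

Put $\hat Q(\beta)=\prod_{t>t_3}(1-\eta_t\beta)$. Orthogonality of martingale differences gives $Ew_{T,3}^2\ge\hat Q(\beta)^2E\Delta_{t_3,3}^2$. Combining this with (13), (14) and $\beta\le1$,
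$$12\ge\frac{\Pi}{8n^8}\int_0^1(\alpha Q)^2d\alpha\int_0^1(\beta^2\hat Q)^2d\beta.$$

For a polynomial $\varphi$ of degree at most $k$, the Markov brothers' inequality and the Legendre expansion give
$$|\varphi''(0)|\le4k^4\max_{[0,1]}|\varphi|\le4k^4(k+1)\|\varphi\|_{L^2[0,1]}.$$
Both $\alpha Q$ and $\beta^2\hat Q$ have degree at most $T+2$ and second derivative of modulus at least 2 at zero. Hence $\Pi\le CW^{28}$.

Taking logarithms gives $\sum_{t_2<t<t_3}\min\{\eta_t,n\}\le Cn\ln(2W)$. Apart from these steps, each window has at most three steps with $\eta_t\ge1$. All steps with $\eta_t<1$ together contribute at most $T$. Summing over the windows and the $O(W/n)$ other steps proves the lemma. ∎

**Lemma 8** (Ye & Liu 2026, Lemma 2.4) For every $c>1$ there is $a\ge2$ with the following property. Take any nonnegative gradient descent schedule, and select $k\ge0$ steps of sizes $r_1,\dots,r_k>2$. Let $s_0,\dots,s_k$ be the sums of the step sizes before, between and after them. Then

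$$\sup\frac{2(f(w_T)-f(w_*))}{\|w_0-w_*\|^2}\ge\frac1{4(1+s_k)}\prod_{i=1}^k\Big(\frac{r_i-2}{c(a+s_{i-1})}\Big)^2.$$

The supremum runs over all dimensions, starting points and convex 1-smooth functions $f$ with a minimizer.

We need to select the steps so that the bound depends on the number of long steps rather than on $T$. The next lemma adapts the tight-set argument of Ye and Liu (2026) to unequal gaps.

**Lemma 9** Let $c\ge1$, $\theta=\log_2(1+\sqrt{1+c})$ and $p=1/\theta$. Consider a list $\tau_0,h_1,\tau_1,\dots,h_k,\tau_k$ with $\tau_i>0$ and $h_j\ge0$. For $J\subset\{1,\dots,k\}$, deleting the $h_j$ with $j\in J$ leaves consecutive pieces with sums $\sigma_0,\dots,\sigma_{|J|}$. Put
$$U(J)=c^{|J|}\prod_i\sigma_i\Big/\prod_{j\in J}h_j\in(0,\infty].$$
Then $\min_JU(J)\le(\sum_i\tau_i^p)^\theta$.

**Proof** We first prove that, for $x,y\ge0$,

$$x+y+cxy=1\quad\Longrightarrow\quad x^p+y^p\ge1.\tag{15}$$

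The function $\psi(x)=x^p+((1-x)/(1+cx))^p$ equals 1 at $0$, at $x_*=2^{-\theta}$ and at $1$. Its derivative has the sign of
$$(1-p)\ln\frac{1-x}x+(1+p)\ln(1+cx)-\ln(1+c).$$
The derivative of this expression has at most two zeros, so $\psi'$ has at most three. By symmetry and Rolle's theorem, these are $x_*$ and one point on each side of it. Since $\psi$ increases near 0 and decreases near 1, (15) follows.

Adding $j$ to $J$ splits a piece into parts $x,h_j,y$. This multiplies $U$ by $cxy/(h_j(x+h_j+y))$, which is strictly increasing in $x$ and $y$. Hence, whenever the right side is finite,

$$U(J\cup J')U(J\cap J')\le U(J)U(J'),\tag{16}$$

with strict inequality for disjoint nonempty sets. In particular, the minimizers of $U$ are closed under intersection.

Call $h$ *balanced* if $\varnothing$ minimizes $U$. Among vectors $0\le h'\le h$ whose minimum is at least the original one, choose one with least sum. It is balanced. Otherwise all minimizers would share an index $j$, and slightly lowering $h'_j$ would not lower the minimum.

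It remains to prove $S^p\le\sum_i\tau_i^p$ for balanced vectors, where $S=U(\varnothing)$ is the total sum. We use induction on $k$, the case $k=0$ being trivial.

The balanced vectors form a closed set. This set is bounded: if the coordinates in $J\neq\varnothing$ tend to infinity while the others stay bounded, then $U(J)\to0$. Choose a balanced vector that maximizes $S$.

Some nonempty set has $U(J)=S$, since otherwise we could increase $h_1$. By (16), the intersection $J_0$ of all such sets is nonempty and satisfies $U(J_0)=S$.

Suppose $J_0$ contains distinct indices $i,j$. Slightly increase $h_i+h_j$ while keeping $h_ih_jS$ fixed. This preserves $U(J)/S$ for all $J\supset J_0$, and the other nonempty sets retain $U(J)>S$. That contradicts maximality.

Thus $J_0=\{j\}$, and $h_jS=cxy$ for the sums $x,y$ on its two sides. Both sides are balanced, because $U(J\cup\{j\})\ge U(\{j\})$ for every $J$. By (15), $S^p\le x^p+y^p$, and induction completes the proof. ∎

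**Theorem 3** For every $\theta>\theta_0$ there is $c_\theta>0$ with the following property. For all $W\ge n\ge1$, every predetermined strategy with nonnegative learning rates and work at most $W$ satisfies

$$\mathcal E\ge c_\theta\,\frac{n^{\theta-1}}{(W\ln 2W)^\theta}.$$

This holds even when the problems are restricted to $R=0$.

**Proof** Rescale to $L=1$. We may assume $\mathcal E\le1$. Choose $c>1$ with $\theta=\log_2(1+\sqrt{1+c})$, and take $a$ from Lemma 8. Let $Z=CW\ln(2W)\ge n$ be the bound in Lemma 7.

Call a step long if $\eta_t>n+2$. There are $k\le Z/n$ long steps, and the other learning rates sum to at most $3Z$. Let $h_j$ be the $j$-th long learning rate minus 2. Let $\tau_i$ be $a+2$ plus the sum of the other learning rates in the $i$-th gap. By the power mean inequality,
$$\Theta:=\Big(\sum_i\tau_i^{1/\theta}\Big)^\theta\le(k+1)^{\theta-1}\sum_i\tau_i\le C_\theta\,n^{1-\theta}Z^\theta.$$

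Apply Lemma 9 with $\tau_k$ replaced by $\tau_k+\Theta$. It gives a set $J=\{j_1<\dots<j_l\}$ whose piece sums, without the added $\Theta$, satisfy
$$(\sigma_l+\Theta)\prod_{i=1}^l\frac{c\,\sigma_{i-1}}{h_{j_i}}\le2^\theta\Theta.$$
Each $\sigma_i$ is at least $a+s_i$, where $s_i$ is the corresponding sum in Lemma 8.

When all $f_i$ are equal and $R=0$, iteration (2) is gradient descent. Lemma 8 therefore gives
$$2\mathcal E\ge\frac{(\sigma_l+\Theta)^2}{4\sigma_l\,4^\theta\Theta^2}\ge\frac1{4^\theta\Theta}.$$
The bound on $\Theta$ completes the proof. Both families of instances used have $R=0$. ∎

## RESULTS AND DISCUSSION

Taking $\theta=1.272$ in Theorem 3 and comparing with Theorem 2 gives the separation.

**Corollary 1** Let $W\ge CN$. Under Assumption 1, the worst-case error of every predetermined nonnegative strategy with work at most $W$ is at least
$$c\,\frac{(W/n)^{0.028}}{\ln^2(2W)}$$
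times that of mS2GD-SL with the same work budget. Here $c>0$ is an absolute constant.

The exponent $\theta_0$ in Theorem 3 is sharp. Let $\rho=1+\sqrt2$, and run Algorithm 2 with $t_*=1/\rho$, the single edge $(1/\rho,1)$ and $g(t)=t$. The proof of Theorem 1 gives $\sigma\ge(c_e-1)K_e\ge0$. Each call has two recursive calls of length $A/\rho$, and all learning rates are deterministic. Thus $\mathcal E\le CN^{\theta_0-1}W^{-\theta_0}$ for $W\ge CN$.

Corollary 1 therefore compares mS2GD-SL with the actual limit of predetermined tuning. The gain comes from randomizing the learning rates. Theorem 3 shows that randomizing only the batch sizes and snapshot times cannot produce it.

The results have four limitations.

a) The lower bound concerns convex problems in unrestricted dimension. It is not a lower bound in terms of $\kappa$, and it does not cover data-dependent rules such as BB.

b) The algorithm needs $L$, and its linear rate also needs $\mu$. Both are explicit for elastic net logistic regression with features $a_i$: one can take $L=\max_i\|a_i\|^2/4$ and let $\mu$ be the ridge parameter.

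c) The exponent $1.3$ is not claimed to be optimal, and momentum methods remain faster. For $R=0$, the exact-gradient exponent $1.3608$ cited earlier gives work of order $n\chi^{0.735}$, where $\chi=L\|w_0-w_*\|^2/\varepsilon$. Up to constants and logarithms, Theorem 2 gives less work throughout $1\le\chi\le n^{22}$.

d) The constants are large and unoptimized, and no numerical experiments are reported.

## CONCLUSION

For convex composite finite sums, the best worst-case exponent of mS2GD with predetermined nonnegative learning rates is $\log_2(1+\sqrt2)$. Choosing randomly between two staggered routes raises it to $1.3$ without changing the update. On strongly convex problems with known constants, the same strategy has complexity $\tilde O((n+n^{3/13}\kappa^{10/13})\log(1/\varepsilon))$. Determining the best exponent for randomized or data-dependent learning rates remains open.

## REFERENCES

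Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Altschuler, J.M. & Parrilo, P.A. 2025. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.

arXiv:2612.38130. Adaptive gradient descent breaks the silver rate. Preprint.

arXiv:2612.42935. On randomization in smooth convex optimization and beating the silver exponent. Preprint.

arXiv:2612.49304. Stepsize-based acceleration of gradient descent with unknown smoothness constants. Preprint.

Bok, J. & Altschuler, J.M. 2025. Accelerating proximal gradient descent via silver stepsizes. *Proceedings of the 38th Conference on Learning Theory*.

Grimmer, B., Shu, K. & Wang, A.L. 2024. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

Jeong, Y. & Hong, Y. 2026. Silver rate is sharp for gradient descent. arXiv:2611.30100.

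Konečný, J., Liu, J., Richtárik, P. & Takáč, M. 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE Journal of Selected Topics in Signal Processing* 10(2): 242-255.

Li, B., Wang, L. & Giannakis, G.B. 2020. Almost tune-free variance reduction. *Proceedings of the 37th International Conference on Machine Learning*.

Ma, J. & Chen, Y. 2026. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

Nochetto, R.H., Savaré, G. & Verdi, C. 2000. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics* 53(5): 525-589.

Shi, W., Shuib, A. & Alwadood, Z. 2026. A mini-batch algorithm with adaptive learning rate strategy. *Sains Malaysiana* 55(3): 491-501.

Tan, C., Ma, S., Dai, Y.-H. & Qian, Y. 2016. Barzilai-Borwein step size for stochastic gradient descent. *Advances in Neural Information Processing Systems* 29.

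Xiao, L. & Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization* 24(4): 2057-2075.

Yang, Z., Wang, C., Zhang, Z. & Li, J. 2018. Random Barzilai-Borwein step size for mini-batch algorithms. *Engineering Applications of Artificial Intelligence* 72: 124-135.

Ye, Y. & Liu, K. 2026. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

Zhang, Z. & Jiang, R. 2024. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.
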